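# Learning Shared Covariance from Many Data Sources: Sharp Posterior Contraction for Subspace Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace factor analysis (SUFA) splits the covariance of each of several related studies into a shared factor model and a low-rank deviation in the span of the shared loadings. The existing posterior contraction rate for the shared covariance grows as the $3/2$ power of the model complexity. It is stated for a fixed number of balanced studies, with dimension $d=o(n^{1/3})$ at total sample size $n$. We lower the power to $1/2$, in a stronger norm, and give minimax lower bounds showing that it cannot be lowered further. The dimension may grow almost exponentially, with a separate unknown noise variance for each variable. The studies may be numerous and unbalanced, and their ranks may be unknown. The analysis rests on a dimension-free stability inequality, which holds when the study-specific subspaces overlap by less than one half. This threshold is sharp. The example at the threshold also shows that the earlier theorem needs an additional hypothesis.

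## 1 Introduction

When the same variables are measured in several studies, the dependence that recurs in all of them is usually the quantity of scientific interest. Gene expression is a typical case. The number of genes can far exceed the number of samples, each gene has its own noise level, and the studies differ in size. A theory of data integration should say how accurately the common covariance can be learned in these circumstances.

Chandra, Dunson and Xu (2025), hereafter CDX, introduced SUFA for this purpose. Suppose that the true shared loading matrix has $q_0$ columns with $k$ nonzero entries each, that $q\ge q_0$ columns are fitted, and that the covariances have spectral norm at most $c$. Their Theorem 2 states that the posterior of the shared covariance contracts in spectral norm at the rate

$$c^{6}\sqrt{\{kq_0\log(dq)\}^{3}/n}. \tag{1}$$

Its hypotheses imply $d\log d=o(n^{1/3})$. They also require each study to hold a fixed fraction of the data, and the study-specific ranks to sum to at most $q_0$.

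We obtain a faster rate without these restrictions. For $S$ balanced studies with well-separated specific components of ranks $q_{0s}$, and $(\log c)^2=O\{\log(nd)\}$, our rate is

$$c\sqrt{\Big(kq_0+q_0\sum_s q_{0s}\Big)\log(nd)\Big/n}. \tag{2}$$

It bounds both the spectral error and the Frobenius norm of the off-diagonal error. The general result, Theorem 2, allows arbitrary sample sizes and measures the separation explicitly. Theorem 3 gives lower bounds for the shared term, the study-specific term and the effective sample size.

Some separation is necessary. We exhibit two parameters that satisfy all the conditions of CDX and generate the same data, yet have different shared covariances. We then define an overlap between the specific subspaces and show that identifiability and stability hold below overlap $1/2$ and can fail at $1/2$. The condition is met generically when $\sum_s q_{0s}\le\lfloor (S-1)/2\rfloor q_0$. The permitted total rank therefore grows with the number of studies.

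Section 2 presents the model, the identifiability results and the prior. Section 3 contains the contraction theorem and the lower bounds. Section 4 discusses what remains open, and the Appendix contains the proofs.

## 2 The Subspace Factor Model

Study $s\in\{1,\dots,S\}$ supplies $n_s\ge1$ observations $Y_{s,i}\sim \mathrm N_d(0,\Sigma_s)$. All observations are independent, and $n=\sum_s n_s$. The SUFA model is

$$\Sigma_s=\Sigma+\Gamma_s,\qquad \Sigma=\Lambda\Lambda^{\rm T}+\Delta,\qquad \Gamma_s=\Lambda A_sA_s^{\rm T}\Lambda^{\rm T}. \tag{3}$$

Here $\Lambda$ is $d\times q$, $A_s$ is $q\times q_s$ with $q_s\le q\le d$, and $\Delta=\mathrm{diag}(\delta_1^2,\dots,\delta_d^2)$. We write $\Theta$ for the full parameter and $\Gamma=(\Gamma_1,\dots,\Gamma_S)$.

Besides the spectral norm $\|X\|_2$ and the Frobenius norm $\|X\|_F$, we use

$$\|X\|_\circ=\|X-\mathrm{diag}(X)\|_F+\max_j|X_{jj}|,\qquad [X]_c^2=\sum_i\min\{\sigma_i(X)^2,c^2\},$$

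where $\sigma_i(X)$ are the singular values. The first quantity dominates $\|X\|_2$. It treats the diagonal separately because errors in $d$ free variances accumulate in Frobenius norm. The second equals $\|X\|_F$ whenever it is below $c$. By Mirsky's inequality for singular values, $[X+Z]_c\le[X]_c+\|Z\|_F$.

**Related works:** For a single study, contraction rates in sparse factor models were obtained by Pati et al. (2014), Ohn and Kim (2022) and Ohn, Lin and Kim (2024). The last paper attains the spectral rate $c\{kq_0\log(d\vee n)/n\}^{1/2}$ adaptively, for loadings with $k$ nonzero rows. These theorems take $\Delta$ to be a multiple of the identity. Without study-specific terms, (2) gives the same order for an arbitrary diagonal $\Delta$, in the stronger norm $\|\cdot\|_\circ$.

For several studies, De Vito et al. (2019) and Mauri, Anceschi and Dunson (2025) assume that the shared and specific loadings are linearly independent. Shi and Kontar (2024), Yang and Ma (2025) and Song, Yang and Ma (2026) recover a shared subspace as the intersection of the study subspaces. In (3) every study has the same factor subspace, so these results do not separate $\Sigma$ from $\Gamma_s$. The average projection in (6) below is, however, the one used in the misalignment condition of Shi and Kontar. Their problem requires its norm to be below $1$, whereas the threshold here is $1/2$.

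### 2.1 Identifiability of the Shared Covariance

We begin with an example. Put $x_t=(\cosh t,\sinh t)^{\rm T}$ and $y_t=(\sinh t,\cosh t)^{\rm T}$. For every $t$,

$$\begin{bmatrix}1&0\\0&2\end{bmatrix}+x_tx_t^{\rm T}=\begin{bmatrix}2&0\\0&1\end{bmatrix}+y_ty_t^{\rm T}. \tag{4}$$

Let $S\ge2$, give study $s$ the value $t=s/S$, and add $\Delta=I$. The two sides are SUFA models with the same distribution and different shared covariances. On each side the specific subspaces are distinct lines, so no direction is common to the studies.

The example fits the hypotheses of Theorem 2 of CDX. Fix $S$ and take the direct sum of $r=\lceil n^{1/100}\rceil$ copies of (4). Extend its shared part by an identity block to order $q_0=Sr$. Embed the result in dimension $d=rq_0$, using orthonormal columns with disjoint supports of size $k=r$, and set $\Delta=I$. With $c=r^2$ and fitted dimensions equal to the true ones, their conditions (C1)–(C5) and (D1)–(D2) hold, and (1) tends to zero. The two shared covariances stay at spectral distance $1$, so no posterior can contract at both. That theorem therefore requires a further hypothesis, whatever the prior.

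For $S=2$ the failure is generic, contrary to Theorem 1 of CDX. Replace a column $a$ of $A_1$ by $a\cosh t+b\sinh t$, and a column $b$ of $A_2$ by $a\sinh t+b\cosh t$. This adds the same matrix $H$ to both $A_sA_s^{\rm T}$. For small $t$, the matrix $\Lambda H\Lambda^{\rm T}$ can be subtracted from the shared part without leaving the model.

#### 2.1.1 The Overlap Threshold

Fix weights $w_s\ge0$ that sum to one. Let $U_s$ be the column space of $\Gamma_s$, and let $P_U$ denote orthogonal projection onto $U$. The *overlap* is

$$\omega(\Gamma)=\max_{V\ne\{0\}}\ \sum_s w_s\frac{\dim(U_s\cap V)}{\dim V}, \tag{5}$$

where $V$ ranges over subspaces of $\mathbb R^d$. Its quantitative counterpart is the *margin*

$$\gamma(\Gamma)=\sup_{T}\ \frac{1-2\big\|\sum_s w_sP_{TU_s}\big\|_2}{\kappa(T)^2}. \tag{6}$$

Here $T$ ranges over symmetric positive definite matrices, and $\kappa(T)$ is the condition number of $T^2$.

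In the next lemma, $C$ plays the role of the error in the shared covariance, and $E_s$ that of the error in the covariance of study $s$.

**Lemma 1 (Stability).** *Let the $\Gamma_s$ be positive semidefinite with $\gamma(\Gamma)\ge\gamma>0$. For symmetric matrices $C$ and $\Gamma'_s$, put*

$$E_s=C+\Gamma_s'-\Gamma_s,\qquad \zeta^2=\sum_sw_s[E_s]_c^2,\qquad \rho=\sum_sw_s(\operatorname{rank}\Gamma_s'-\operatorname{rank}\Gamma_s).$$

*(a) Suppose that $0<\beta\le c$ and that the nonzero eigenvalues of $\Gamma_s$ are at least $\beta$ whenever $w_s>0$. Then $\rho\ge-6\zeta^2/(\gamma\beta^2)$. If also $\rho\le\gamma/8$ and $\zeta\le\gamma\beta/7$, then $\|C\|_F^2\le12\zeta^2/\gamma$.*

*(b) If $\gamma(\Gamma')\ge\gamma$ and $\|C\|_2\le3c$, then $\|C\|_F^2\le9\zeta^2/\gamma$.*

The constants do not depend on $d$, $S$ or the ranks. Part (a) restricts the competing decomposition only through its ranks, and part (b) needs no lower bound on eigenvalues.

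**Theorem 1 (Sharp threshold).**

*(i) The margin $\gamma(\Gamma)$ is positive if and only if $\omega(\Gamma)<1/2$. In that case, every symmetric decomposition $\Sigma_s=\Sigma'+\Gamma_s'$ with $\Sigma'\neq\Sigma$ satisfies $\sum_sw_s\operatorname{rank}\Gamma_s'>\sum_sw_s\operatorname{rank}\Gamma_s$.*

*(ii) Let $S\ge3$, let the weights be equal, and let $\Lambda$ have full column rank. If $\sum_sq_s\le\lfloor(S-1)/2\rfloor q$, then $\omega(\Gamma)<1/2$ for Lebesgue almost every $(A_1,\dots,A_S)$.*

*(iii) For every $S\ge2$ and all weights with $\max_sw_s\le1/2$, there are two parameters of overlap $1/2$ with the same ranks, the same distribution and different shared covariances.*

Thus, below the threshold, $\Sigma$ is the unique weighted median of the $\Sigma_s$ in rank distance. Medians in this distance were studied by Zanetti, Biller and Meidanis (2013).

The margin is bounded away from zero in two natural settings.

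*Independent subspaces.* Suppose that the $U_s$ are linearly independent, as they generically are under the rank condition of CDX. Let $\kappa_0$ be the condition number of the Gram matrix of their concatenated orthonormal bases. Choosing $T$ to make these vectors orthonormal gives $\gamma(\Gamma)\ge(1-2\max_sw_s)/\kappa_0^2$.

*Many studies.* Let the $A_s$ be independent standard Gaussian matrices with $q_s\le q/4$, and take equal weights. We use the matrix Chernoff bound (Tropp, 2012): independent $q\times q$ matrices $0\preceq X_s\preceq I$ with $\sum_s\mathbb EX_s\preceq\mu I$ satisfy $\Pr(\|\sum_sX_s\|_2\ge3\mu/2)\le qe^{-\mu/10}$. Choose $T$ so that $T\Lambda$ has orthonormal columns. Then $\gamma(\Gamma)\ge1/(4\kappa_0^2)$ with probability at least $1-qe^{-S/40}$, where $\kappa_0$ is now the condition number of $\Lambda^{\rm T}\Lambda$. Here $\sum_sq_s$ may be arbitrarily larger than $q$.

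### 2.2 Prior Specification

Choose $L\ge\log(nd)+(\log c)^2$ and put $N=e^L$. The $\log\delta_j^2$ are independent $\mathrm N(\mu_\delta,\sigma_\delta^2)$ variables restricted to $[-L,L]$, with fixed $\mu_\delta$ and $\sigma_\delta$.

Independently of the variances, and given the column dimensions, the entries of $\Lambda$ and of the $A_s$ have the Dirichlet–Laplace prior of Bhattacharya et al. (2015). That is, they are independent, and each has conditional density $(2\psi)^{-1}e^{-|x|/\psi}$ given its own gamma variable $\psi$ with shape $a$ and rate $1/2$. We take $a=N^{-K_0}$, where $K_0$ is a sufficiently large constant depending only on $(\mu_\delta,\sigma_\delta)$.

CDX use unrestricted log-normal variances, $a=1/(dq)$, and $\mathrm N(0,b_A)$ entries for $A_s$. Their Gaussian prior on $A_s$ is also covered below.

## 3 Posterior Contraction Rates

All dimensions, including $S$, may depend on $n$. So may the weights and the quantities $c,L,D,\gamma,\beta,\xi$. We write $\Pi(\cdot\mid\mathcal D_n)$ for the posterior and $\mathbb E_0$ for expectation under the truth.

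**Data-generating mechanism:** The data follow (3) with parameters $\Lambda_0$, $A_{0s}$ and $\Delta_0$. The matrix $\Lambda_0$ has $q_0$ columns, and $A_{0s}$ has $q_{0s}=\operatorname{rank}\Gamma_{0s}$ columns. We assume the following.

- **(A1)** $c\ge2$, $\min_j\delta_{0j}^2\ge1/c$ and $\max_s\|\Sigma_{0s}\|_2\le c$.
- **(A2)** Together, $\Lambda_0,A_{01},\dots,A_{0S}$ have at most $D$ nonzero entries, where $D\ge1$. The squares of these entries sum to at most $DL$.
- **(A3)** $\gamma(\Gamma_0)\ge\gamma>0$.

For $k$-sparse columns and bounded entries, (A2) holds for large $n$ with $D=kq_0+q_0\sum_sq_{0s}$. Let $\beta$ be the smallest nonzero eigenvalue among the $\Gamma_{0s}$ with $w_s>0$, and set $\beta=c$ if there is none. Define the effective sample size and the rate by

$$n_w=\min_{s:\,w_s>0}\frac{n_s}{w_s}\le n,\qquad \varepsilon_n=c\sqrt{\frac{DL}{\gamma\,n_w}}. \tag{7}$$

**The fitted model:** The number $q$ of fitted shared factors may be anything between $q_0$ and $d$. The specific ranks may be treated in any one of three ways.

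- **(P1) Fixed ranks.** The $q_s\ge q_{0s}$ satisfy $\sum_sw_s(q_s-q_{0s})\le\gamma/8$, and $\varepsilon_n^2=o(\gamma\beta^2)$.
- **(P2) Unknown ranks.** The $q_s$ are independent, with $\Pi(q_s=r)\propto\exp\{-r(L+\xi n_ww_s)\}$ for $0\le r\le q$. Here $\varepsilon_n^2=o(c^2\xi)$ and $c^2\xi=o(\gamma\beta^2)$.
- **(P3) Overspecified ranks.** The $q_s\ge q_{0s}$ are arbitrary, and $\varepsilon_n=o(c)$. The prior is conditioned on the event that $\max_s\|\Gamma_s-\Gamma_s'\|_F\le1/N$ for some symmetric matrices $\Gamma_s'$ with $\gamma(\Gamma')\ge\gamma$.

Under (P1) and (P3), the entries of the $A_s$ may instead be independent $\mathrm N(0,b_A)$ with $b_A$ fixed. In that case the count in (A2) must include all $q\sum_sq_s$ of them.

The prior in (P1) does not involve the weights, so they can be chosen to optimize the bound. For example, putting weight $1/3$ on three studies requires correct ranks in those three only. If $\gamma$ and $\beta/c$ are bounded below and $DL\log n_w=o(n_w)$, then (P2) holds with $\xi=1/\log n_w$. This prior uses no knowledge of the sparsity, the ranks, $\gamma$ or $\beta$. Option (P3) allows arbitrarily weak specific factors.

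**Contraction results:**

**Theorem 2 (Contraction rate).** *Assume (A1)–(A3) and one of (P1)–(P3). There is a constant $M$, depending only on the fixed hyperparameters, such that for all large $n$,*

$$\mathbb E_0\,\Pi\big(\|\Sigma-\Sigma_0\|_\circ>M\varepsilon_n\mid\mathcal D_n\big)\le\frac{3}{nd}.$$

*In particular, the same bound holds for the spectral norm.*

**Corollary 1 (Study-specific covariances).** *Under the same conditions,*

$$\mathbb E_0\,\Pi\Big(\sum_s\frac{n_s}{n}\min\{\|\Gamma_s-\Gamma_{0s}\|_F^2,c^2\}>M^2\varepsilon_n^2\ \Big|\ \mathcal D_n\Big)\le\frac3{nd}.$$

To compare with (1), take $\gamma$ bounded below and $n_w\asymp n$. The conditions of CDX allow the choices $D=kq_0+q_0^2+c=O(c^2kq_0)$ and $L=O\{c^2\log(dq)\}$. Throughout their range of dimensions, $\varepsilon_n$ is therefore smaller than (1) by a factor of order at least $c^3kq_0\log(dq)$. When $D\asymp kq_0$ and $L\asymp\log d$, the factor is $c^5kq_0\log d$.

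The range itself is also larger. For bounded $c$, the rate vanishes as soon as $D\log(nd)=o(n)$. This permits $\log d=o(n/D)$ and, for bounded ranks, any $S=o\{n/\log(nd)\}$.

### 3.1 Minimax Lower Bounds

Suppose that $S\ge3$, $\max_sw_s\le1/3$, $k\ge2$, $1\le r\le q_0/4$, $d\ge16kq_0$ and $2\le c\le kL$. Let $\mathcal P$ consist of the parameters whose $\Lambda_0$ has $q_0$ columns with at most $k$ nonzero entries each, whose specific ranks are at most $r$, and which satisfy (A1)–(A3) with $D=kq_0+Srq_0$, $\gamma=1/10$ and $\beta\ge c/8$. Let $n_{(1)}\ge n_{(2)}\ge\cdots$ be the ordered sample sizes.

**Theorem 3 (Lower bounds).** *There is an absolute constant $b_0>0$ such that all estimators satisfy the following.*

*(i) If $kq_0\log\{d/(kq_0)\}\le n$, then*

$$\sup_{\mathcal P}\mathbb E_0\|\widehat\Sigma-\Sigma_0\|_\circ^2\ge b_0c^2\,\frac{kq_0\log\{d/(kq_0)\}}{n}.$$

*For the spectral norm, the same bound holds after dividing its right side by $q_0$.*

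*(ii) If the sample sizes are equal, the weights are equal and $Srq_0\le n$, then*

$$\sup_{\mathcal P}\mathbb E_0\sum_s\frac{n_s}n\min\{\|\widehat\Gamma_s-\Gamma_{0s}\|_F^2,c^2\}\ge b_0c^2\,\frac{Srq_0}{n}.$$

*(iii) For all sample sizes, $\sup_{\mathcal P}\mathbb E_0\|\widehat\Sigma-\Sigma_0\|_2^2\ge b_0c^2/(n-n_{(1)}-n_{(2)})$.*

Suppose that $n_w\asymp n$, $Sr=O(k)$ and $L\asymp\log\{d/(kq_0)\}$. By (i), $\varepsilon_n$ is then the minimax rate in $\|\cdot\|_\circ$, including its logarithm and its dependence on $c$. It is also minimax in spectral norm when $q_0$ is bounded. For any number of equally sized and equally weighted studies, (i) and (ii) show that Theorem 2 and Corollary 1 are jointly optimal within a factor $\sqrt L$.

Part (iii) shows that the total sample size cannot replace $n_w$ in unbalanced designs. The weights $w_s\propto\min(n_s,n_{(3)})$ are at most $1/3$ and give

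$$n_w=n-n_{(1)}-n_{(2)}+2n_{(3)}\asymp n-n_{(1)}-n_{(2)}.$$

Thus, for fixed dimensions and up to a logarithm, the effective sample size is the number of observations outside the two largest studies.

## 4 Discussion

The shared covariance in SUFA can be learned at the square-root rate of a single sparse factor model, even though the specific factors lie inside the shared subspace. The relevant geometric condition is an overlap below one half. It replaces a fixed budget on the total specific rank with a condition that accommodates many studies.

Some questions remain open. We have shown that the term $q_0\sum_sq_{0s}$ is needed for the specific covariances, but not that it is needed for $\Sigma$ alone. We do not claim optimality in $\gamma$, or in spectral norm when $q_0$ diverges. Theorem 2 does not cover an unconstrained prior in which every $q_s$ is fixed above its true value. Finally, the constant $K_0$ is large and has not been optimized, and the proof does not cover $a=1/(dq)$.

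## Appendix

Throughout, $K$ denotes a constant that depends only on the fixed hyperparameters and may change between occurrences. Lemmas 2 and 3 are stated and proved in Section A.2.

### A.1 Proofs of Main Results

**Proof of Lemma 1.** Normalize $T$ in (6) so that $I\preceq T^2\preceq\kappa I$, with $\kappa=\kappa(T)$. A positive supremum is attained, because near-maximizers have bounded $\kappa$ and the ratio is continuous in $T$. Fix a maximizer, and put

$$P_s=P_{TU_s},\qquad Q_s=I-P_s,\qquad g=1-2\Big\|\sum_sw_sP_s\Big\|_2 .$$

Then $\gamma\le\gamma\kappa^2\le g\le1$.

*Step 1: a rank inequality.* Let $G$ be positive semidefinite with nonzero eigenvalues at least $\beta$. Let $P$ project onto its range, and put $Q=I-P$. Let $G'$ and $X$ be symmetric, and put $F=X+G'-G$. For $t>0$ and $\Phi=X^2(X^2+t^2I)^{-1}$, we claim that

$$\operatorname{rank}G'-\operatorname{rank}G\ \ge\ \operatorname{tr}\{\Phi(I-2P)\}-\frac{2t^2}{\beta^2}\operatorname{tr}\Phi-\Big(\frac1{t^2}+\frac2{\beta^2}\Big)\|F\|_F^2. \tag{8}$$

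Choose a basis $v_1,\dots,v_\nu$ of $\ker G'$ that is orthonormal for the inner product defined by $I+X^2/t^2$. Put $W=\sum_iv_iv_i^{\rm T}$ and $Z=XWX/t^2$. Then

$$W\preceq(I+X^2/t^2)^{-1}=I-\Phi,\qquad Z\preceq\Phi,\qquad \operatorname{tr}W+\operatorname{tr}Z=\nu .$$

In particular $\sum_i\|Fv_i\|^2\le\|F\|_F^2$. Since $Gv_i=(X-F)v_i$, we have $QXv_i=QFv_i$ and $\|Pv_i\|\le\|(X-F)v_i\|/\beta$. Consequently,

$$\begin{aligned}
\operatorname{tr}(QW)&\le\operatorname{tr}Q-\operatorname{tr}(Q\Phi), &\qquad \operatorname{tr}(PZ)&\le\operatorname{tr}(P\Phi),\\
\operatorname{tr}(PW)&\le2\beta^{-2}\big(t^2\operatorname{tr}\Phi+\|F\|_F^2\big), &\operatorname{tr}(QZ)&\le t^{-2}\|F\|_F^2 .
\end{aligned}$$

The four left sides sum to $\nu=d-\operatorname{rank}G'$, and $\operatorname{tr}Q=d-\operatorname{rank}G$. This proves (8).

*Step 2: part (a).* Write $E_s=E_s^{\rm lo}+E_s^{\rm hi}$, where $E_s^{\rm hi}$ is the spectral part with eigenvalues of modulus greater than $c$. Then

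$$[E_s]_c^2=\|E_s^{\rm lo}\|_F^2+c^2\operatorname{rank}E_s^{\rm hi}.$$

For each $s$ with $w_s>0$, apply (8) with

$$G=T\Gamma_sT,\qquad G'=T(\Gamma_s'-E_s^{\rm hi})T,\qquad X=TCT,\qquad F=TE_s^{\rm lo}T.$$

The nonzero eigenvalues of $G$ are at least $\beta$ because $T^2\succeq I$. Also $\|F\|_F\le\kappa\|E_s^{\rm lo}\|_F$ and $\operatorname{rank}G'\le\operatorname{rank}\Gamma'_s+\operatorname{rank}E_s^{\rm hi}$.

Let $0<t^2\le g\beta^2/4$. Then $t\le c$, $2t^2/\beta^2\le g/2$ and $2/\beta^2\le1/(2t^2)$. The matrix $\Phi$ does not depend on $s$, and $\sum_sw_s(I-2P_s)\succeq gI$. Averaging over $s$ gives

$$\rho\ \ge\ \frac g2\operatorname{tr}\Phi-\frac{3\kappa^2\zeta^2}{2t^2}\ \ge\ \frac g2\Big(\operatorname{tr}\Phi-\frac{3\zeta^2}{\gamma t^2}\Big). \tag{9}$$

The choice $t^2=g\beta^2/4$ proves the first assertion.

For the second, take any $t>0$ with $12\zeta^2/\gamma\le t^2\le g\beta^2/4$. Such $t$ exist because $\zeta\le\gamma\beta/7$. Since $\rho\le g/8$, (9) gives $\operatorname{tr}\Phi\le1/2$. On the other hand, $\operatorname{tr}\Phi\ge\|X\|_F^2/(\|X\|_F^2+t^2)$. Hence $\|C\|_F^2\le\|X\|_F^2\le t^2$. Let $t^2$ decrease to $12\zeta^2/\gamma$.

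*Step 3: part (b).* This step is a quantitative version of the slope argument for stable representations; see King (1994). Define $T',\kappa',g',P_s',Q_s'$ from $\Gamma'$ as above, and now put $X=T'CT$. Since $\Gamma_sTQ_s=0$ and $Q_s'T'\Gamma_s'=0$,

$$Q_s'XQ_s=Q_s'T'E_sTQ_s .$$

The $i$th singular value of this matrix is at most $(\kappa\kappa')^{1/2}\min\{\sigma_i(E_s),3c\}$. Therefore

$$9\kappa\kappa'[E_s]_c^2\ge\|Q_s'XQ_s\|_F^2\ge\|X\|_F^2-\|XP_s\|_F^2-\|P_s'X\|_F^2 .$$

Averaging gives $9\kappa\kappa'\zeta^2\ge\frac12(g+g')\|X\|_F^2\ge\gamma\kappa\kappa'\|C\|_F^2$. ∎

**Proof of Theorem 1.** (i) The equivalence follows from Lemma 2. For uniqueness, apply Lemma 1(a) with $C=\Sigma'-\Sigma$ and $\zeta=0$. If $\rho\le0$, it gives $C=0$.

(ii) Put $h=\lfloor(S-1)/2\rfloor$ and $v_s=(1,s,\dots,s^{h-1})^{\rm T}$. Any $h$ of these vectors are linearly independent. Consider the matrix

$$R=[\,v_1\otimes A_1\ \cdots\ v_S\otimes A_S\,].$$

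Fill the columns of $A_1,\dots,A_S$, in order, by cycling through the coordinate vectors of $\mathbb R^q$. Each coordinate vector is used at most $h$ times, and at most once in each study. For this choice $R$ has full column rank. So the polynomial $\det(R^{\rm T}R)$ is nonzero almost everywhere.

Where it is nonzero, the spaces $v_s\otimes\{\operatorname{col}(A_s)\cap V\}$ are independent subspaces of $\mathbb R^h\otimes V$, for every subspace $V\subseteq\mathbb R^q$. Their dimensions sum to at most $h\dim V$. Since $\Lambda$ is injective, $\omega(\Gamma)\le h/S<1/2$.

(iii) Use (4). Distinct lines in a plane have overlap $\max(1/2,\max_sw_s)=1/2$. ∎

**Proof of Theorem 2.** Each of (P1)–(P3) implies $\varepsilon_n=o(c)$, and hence $DL\le n$ for large $n$. Take $\Omega$, $E_s$, $\ell$ and $B$ from Lemma 3, and put $C=\Sigma-\Sigma_0-\Omega$. Then

$$E_s=C+\Gamma_s-\Gamma_{0s},\qquad \zeta^2:=\sum_sw_s[E_s]_c^2\le c^2\ell/n_w .$$

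Under (P2), define $x=\xi n_w\sum_sw_s(q_s-q_{0s})$. Under (P1) and (P3), define $x=0$. In every case $x\ge-\ell/36$ for large $n$. Indeed, under (P2), the bound $q_s\ge\operatorname{rank}\Gamma_s$ and Lemma 1(a) give

$$x\ge-\frac{6\xi n_w\zeta^2}{\gamma\beta^2}\ge-\frac{6c^2\xi}{\gamma\beta^2}\,\ell .$$

The prior is proportional to $e^{-x}$ times the base prior of Lemma 3, restricted to the conditioning event under (P3). We have $x=0$ on $B$. By (A3), $B$ lies in the conditioning event. On the event in Lemma 3(iii), it follows that

$$\Pi\{x+\ell/18>(K+1)DL\mid\mathcal D_n\}\le e^{-DL}\le1/N .$$

So, outside a set of expected posterior mass at most $3/N$, both $\ell\le KDL$ and $x\le KDL$. We work on this set from now on. There,

$$\zeta^2\le K\gamma\varepsilon_n^2=o(c^2).$$

Some study has $[E_s]_c\le\zeta<c$, and hence $\|E_s\|_2\le\zeta$. Lemma 3(i) then gives $\|\Omega\|_2\le\zeta+1/N$.

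Under (P1), $\sum_sw_s(q_s-q_{0s})\le\gamma/8$ by assumption. Under (P2), this sum is at most

$$\frac{KDL}{\xi n_w}=\frac{K\gamma\varepsilon_n^2}{c^2\xi}=o(\gamma).$$

In both cases $\zeta=o(\gamma\beta)$. Lemma 1(a) yields $\|C\|_F\le K\varepsilon_n$.

Under (P3), use the study just selected. Since $\Gamma_s\succeq0$ and $\Sigma\succeq0$,

$$-2cI\preceq-\Sigma_0-\Omega\preceq C\preceq E_s+\Gamma_{0s}\preceq2cI .$$

Apply Lemma 1(b) to $\Gamma_0$ and the tuple $\Gamma'$ supplied by the conditioning event. Replacing $\Gamma$ by $\Gamma'$ increases $\zeta$ by at most $1/N$. Hence $\|C\|_F\le3(\zeta+1/N)/\sqrt\gamma\le K\varepsilon_n$.

In all cases, $\|\Sigma-\Sigma_0\|_\circ\le2\|C\|_F+\|\Omega\|_2\le M\varepsilon_n$. Since $N\ge nd$, the theorem follows. ∎

**Proof of Corollary 1.** Since $\Gamma_s-\Gamma_{0s}=E_s-C$,

$$\min\{\|\Gamma_s-\Gamma_{0s}\|_F,c\}\le[E_s-C]_c\le[E_s]_c+\|C\|_F .$$

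On the set used in the preceding proof, the loss is therefore at most $2c^2\ell/n+2\|C\|_F^2\le K\varepsilon_n^2$. ∎

**Proof of Theorem 3.** We use two standard testing bounds (Tsybakov, 2009, Chapter 2). For $J$ distributions with pairwise Kullback–Leibler divergences at most $\tau$, Fano's inequality bounds the average error of any test below by $1-(\tau+\log2)/\log J$. For two distributions with divergence at most $1/2$, the average error is at least $1/4$.

In all constructions $\Delta_0=(c/4)I$, the $\mathbf e_j$ are coordinate vectors, and $u>0$ is a small absolute constant. Condition (A1) is immediate in each case, and (A2) follows from $c\le kL$. The symmetrized divergence between two centered normal laws is $\frac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}$. So the divergence between the laws of the full data satisfies

$$\mathrm{KL}\le8c^{-2}\sum_sn_s\|\Sigma_s-\Sigma_s'\|_F^2 . \tag{10}$$

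(i) Take $\Gamma_{0s}=0$ for all $s$. Put $m=(k-1)q_0$, $b=\lfloor d/(kq_0)\rfloor\ge16$ and $\epsilon^2=u\log b/n$. Among the last $d-q_0$ coordinates choose $m$ disjoint groups of size $b$, and assign $k-1$ groups to each column. A word $z\in\{1,\dots,b\}^m$ selects one coordinate in each group. Let column $h$ of $\Lambda_z$ be

$$(c/8)^{1/2}\Big(\mathbf e_h+\epsilon\sum_j\mathbf e_j\Big),$$

where the sum runs over the coordinates selected in its groups. Since $m\epsilon^2\le u$, we have $\|\Lambda_z\|_2^2\le c/4$.

A Hamming ball of radius $m/2$ contains at most $2^mb^{m/2}$ words. A largest family with pairwise distances above $m/2$ therefore has at least $b^{m/4}$ members. The constant words show that it also has at least $16$. For two distinct members,

$$\|\Sigma_z-\Sigma_{z'}\|_F^2\le c^2m\epsilon^2/4,$$

while the off-diagonal part of the difference has squared Frobenius norm at least $c^2m\epsilon^2/64$. By (10), $\mathrm{KL}\le2um\log b$. Fano's inequality gives testing error at least $3/4-8u$, which proves the first bound. The differences have rank at most $2q_0$, which gives the spectral bound.

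(ii) Take $\Lambda_0=(c/8)^{1/2}[I_{q_0}\ 0]^{\rm T}$. Assign the studies cyclically to four disjoint blocks of $r$ coordinates of $\mathbb R^{q_0}$. Let $V_s$ contain the coordinate vectors of the block of study $s$, and let $V_s^\perp$ contain the others. Set

$$A_{0s}=V_s+V_s^\perp Z_s,\qquad Z_s\in\{\pm\epsilon\}^{(q_0-r)\times r},\qquad\epsilon^2=uS/n .$$

Then $\|Z_s\|_2\le\sqrt u$, so the projection onto $\operatorname{col}(A_{0s})$ is within $\sqrt u$ of $V_sV_s^{\rm T}$ in spectral norm. The average projection has norm at most $\lceil S/4\rceil/S+\sqrt u\le9/20$. Thus these parameters lie in $\mathcal P$.

Changing one sign changes one $\Sigma_{0s}$ by at most $c\epsilon$ in Frobenius norm, so $\mathrm{KL}\le8u$. Under uniformly random signs, any procedure therefore gets each sign wrong with probability at least $1/4$.

If $Z_s$ and $Z_s'$ differ in $h$ signs, the corresponding $\Gamma_{0s}$ are at least $c\epsilon\sqrt h/4$ apart in the metric $\min(\|\cdot\|_F,c)$. Decode $\widehat\Gamma_s$ to a nearest candidate in this metric. The triangle inequality bounds the average risk below by a constant times $c^2\epsilon^2r(q_0-r)$, as required.

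(iii) Let studies 1 and 2 be the largest, and put $m=n-n_1-n_2$. Pad the vectors $x_t,y_t$ of (4) with zeros as needed, and let

$$H_t=x_tx_t^{\rm T}-x_0x_0^{\rm T}=y_ty_t^{\rm T}-y_0y_0^{\rm T}.$$

For small $t$, take $\Lambda_0=(c/8)^{1/2}[(I_{q_0}-H_t)^{1/2}\ \ 0]^{\rm T}$, whose columns are 2-sparse. Take $\Gamma_{01}=(c/8)x_tx_t^{\rm T}$, $\Gamma_{02}=(c/8)y_ty_t^{\rm T}$, and $\Gamma_{0s}=0$ otherwise. The weighted average projection has norm at most $1/3+O(t)$, so these parameters lie in $\mathcal P$.

The laws of studies 1 and 2 do not depend on $t$. Compare $t=0$ with $t=(u/m)^{1/2}$. By (10), the divergence is $O(u)$. The shared covariances differ by at least $ct/8$ in spectral norm. The two-point bound completes the proof. ∎

### A.2 Technical Lemmas

The next lemma is a variant of known scaling results for subspace arrangements (Bennett et al., 2008; Dvir and Hu, 2014). We include a proof of the form that we need.

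**Lemma 2.** $\inf_T\|\sum_sw_sP_{TU_s}\|_2=\omega(\Gamma)$.

**Proof.** Write $\omega=\omega(\Gamma)$. For every $V$ we have $\operatorname{tr}(P_{TV}P_{TU_s})\ge\dim(U_s\cap V)$. So the infimum is at least $\omega$.

Conversely, fix $\mu>\omega$ and let $V_s$ be a basis matrix of $U_s$. For positive definite $H$, define

$$F(H)=\sum_sw_s\log\det(V_s^{\rm T}HV_s)-\mu\log\det H+\operatorname{tr}H,$$

with empty determinants equal to one. We show that $F$ attains its infimum.

Take a minimizing sequence, with eigenvalues $h_1\le\dots\le h_d$. Pass to a subsequence along which the corresponding orthonormal eigenbases converge. Let $W_j$ be the span of the first $j$ limiting vectors. Let $I_s$ be the set of indices $j$ at which $\dim(U_s\cap W_j)$ increases.

The space $U_s$ has a basis with one vector in $W_j\setminus W_{j-1}$ for each $j\in I_s$. Hence, in the limiting basis, the minor of $V_s$ on rows $I_s$ is nonzero. By continuity and the Cauchy–Binet formula,

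$$\log\det(V_s^{\rm T}HV_s)\ge\sum_{j\in I_s}\log h_j-O(1)$$

along the sequence. Put $b_j=\mu j-\sum_sw_s\dim(U_s\cap W_j)$, so that $b_j\ge\mu-\omega>0$. Summation by parts gives

$$\begin{aligned}
F(H)&\ge\sum_{j<d}b_j\log(h_{j+1}/h_j)-b_d\log h_d+h_d-O(1)\\
&\ge(\mu-\omega)\log(h_d/h_1)-b_d\log h_d+h_d-O(1).
\end{aligned}$$

The eigenvalues therefore stay in a compact subset of $(0,\infty)$, and a minimizer $H$ exists. Its stationarity equation is

$$\sum_sw_sV_s(V_s^{\rm T}HV_s)^{-1}V_s^{\rm T}=\mu H^{-1}-I .$$

Multiplying on both sides by $T=H^{1/2}$ gives $\sum_sw_sP_{TU_s}=\mu I-H\preceq\mu I$. Let $\mu$ decrease to $\omega$. ∎

For the last lemma, the *base prior* $\Pi_{\rm b}$ is the prior of Section 2.2 without any conditioning. Its ranks are either fixed with $q_{0s}\le q_s\le q$, or independent with $\Pi_{\rm b}(q_s=r)\propto N^{-r}$. The Gaussian option is allowed for fixed ranks. Let $p_\Theta$ be the likelihood.

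**Lemma 3.** *Assume (A1), (A2) and $DL\le n$. There are a diagonal matrix $\Omega=\Omega(\Theta)$ and a parameter set $B$ with the following properties for large $n$. Put*

$$E_s=\Sigma_s-\Sigma_{0s}-\Omega,\qquad\ell=c^{-2}\sum_sn_s[E_s]_c^2 .$$

*(i) $\|\Omega\|_2\le\min_s\|E_s\|_2+1/N$.*

*(ii) On $B$, $\max_s\|\Gamma_s-\Gamma_{0s}\|_F\le1/N$. If the ranks are random, they equal the $q_{0s}$ on $B$.*

*(iii) With probability at least $1-2/N$ under the truth,*

$$\int e^{\ell/18}p_\Theta\,d\Pi_{\rm b}\le e^{KDL}\int_Bp_\Theta\,d\Pi_{\rm b}.$$

The proof integrates out the variances of coordinates with negligible loadings. Their contributions then cancel between the two sides, so no term proportional to $d$ appears. The remaining parameters are handled by summing square roots of prior masses, as in Walker (2004).

**Proof.** Pad $\Lambda_0$ with zeros to size $d\times q$, and all $A_s$ and $A_{0s}$ to size $q\times q$. Collect the entries of $\Lambda$ and the $A_s$ in a vector $\theta$, which has at most $2N^2$ coordinates. Let $I_0$ be the support of $\theta_0$, together with any coordinates that have a Gaussian prior. Thus $|I_0|\le D$.

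For an index set $I$, let $J(I)$ be the set of rows of $\Lambda$ that it meets. Put $J_0=J(I_0)$ and $\eta=N^{-40}$. Note that $N\ge nd$, and that $N\ge2c$ for large $n$.

*Step 1: prior estimates.* A Dirichlet–Laplace coordinate satisfies

$$\begin{gathered}
\Pi_{\rm b}(|\theta_i|>\eta)\le\pi_0:=2a/\eta,\qquad \Pi_{\rm b}(|\theta_i|>N^9)\le3e^{-N^{9/2}/4},\\
\Pi_{\rm b}(|\theta_i-\theta_{0i}|\le\eta)\ge N^{-K}e^{-K\theta_{0i}^2}.
\end{gathered}\tag{11}$$

The first bound is Markov's inequality, since $\mathbb E|\theta_i|=2a$. For the second, split on $\psi\le N^{9/2}$ and use $\mathbb Ee^{\psi/4}=2^a\le2$. For the third, put $v=2+\theta_{0i}^2$ and restrict the mixing integral to $\psi\in[v,2v]$. This bounds the density below by $ae^{-2v}/(8v)$ on the interval in question. Gaussian coordinates satisfy the last two bounds as well.

Since $|\log\delta_{0j}^2|\le\log c$ and $(\log c)^2\le L$, we also have

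$$\Pi_{\rm b}(|\delta_j^2-\delta_{0j}^2|\le\eta)\ge N^{1-K_1}, \tag{12}$$

where $K_1\ge1$ depends only on $(\mu_\delta,\sigma_\delta)$. We require $K_0\ge K_1+246$.

*Step 2: perturbations.* Call the set $\{\max_i|\theta_i|\le N^9,\ N^{-1}\le\delta_j^2\le N\text{ for all }j\}$ the box. It contains the truth. Apart from a variance, each entry of $\Sigma_s$ is a sum of at most $2q^3$ monomials of degree at most four. So moving every $\theta_i$ and $\delta_j^2$ by at most $\eta$ within the box changes each $\Sigma_s$ and each $\Gamma_s$ by at most $9N^{31}\eta\le N^{-8}$ in Frobenius norm.

The event $\mathcal E=\{\sum_{s,i}\|Y_{s,i}\|^2\le N^3\}$ has probability at least $1-1/N$, because the sum has mean at most $ndc\le N^2$. The gradient of the log likelihood in $\Sigma_s$ is

$$\tfrac12\Big\{\Sigma_s^{-1}\Big(\sum_iY_{s,i}Y_{s,i}^{\rm T}\Big)\Sigma_s^{-1}-n_s\Sigma_s^{-1}\Big\}.$$

On $\mathcal E$, and on the convex set where all $\Sigma_s\succeq I/N$, the Frobenius norms of these gradients sum to at most $N^5$. Such a move therefore changes the log likelihood by at most one.

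Let $\mathbf Y_j$ collect the $n$ observations of variable $j$, and let $\mathbf Y_J$ collect those of the variables in $J$. Let $\phi_\delta$ be the $\mathrm N_n(0,\delta^2I)$ density, and let $m$ be its average over the prior on $\delta$. Write $p_0$ for marginal densities under the truth. On $\mathcal E$, (12) and the perturbation bound give

$$m(\mathbf Y_j)\ge N^{-K_1}p_0(\mathbf Y_j)\qquad(j\notin J_0). \tag{13}$$

We compare both sides of (iii) with

$$f=p_0(\mathbf Y_{J_0})\prod_{j\notin J_0}m(\mathbf Y_j).$$

*Step 3: the right side.* Define $B$ by requiring $|\theta_i-\theta_{0i}|\le\eta$ for all $i$, $|\delta_j^2-\delta_{0j}^2|\le\eta$ for $j\in J_0$, and $q_s=q_{0s}$ if the ranks are random. Step 2 gives (ii).

Every column of $A_{0s}$ is nonzero, so $\sum_sq_{0s}\le D$. For random ranks, the true ranks thus have prior probability at least $N^{-D}(1-1/N)^S\ge N^{-D}/4$. Also $(1-\pi_0)^{2N^2}\ge1/2$. By (11), (12) and (A2), $\Pi_{\rm b}(B)\ge N^{-KD}$.

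On $\mathcal E$, every $\Theta\in B$ satisfies

$$p_\Theta\ge e^{-1}p_0(\mathbf Y_{J_0})\prod_{j\notin J_0}\phi_{\delta_j}(\mathbf Y_j).$$

The set $B$ does not restrict the variances outside $J_0$. Integrating them gives

$$\int_Bp_\Theta\,d\Pi_{\rm b}\ge N^{-KD}f. \tag{14}$$

*Step 4: the matrix $\Omega$.* Outside the box, set $\Omega=0$. Inside it, let $I=I_0\cup\{i:|\theta_i|>\eta\}$. Let $j_*$ be the first index outside $J(I)$ that maximizes $|\delta_j^2-\delta_{0j}^2|$ among such indices, and put $J=J(I)\cup\{j_*\}$. If $J(I)$ contains every row, put $J=J(I)$. Define

$$\Omega_{jj}=(\delta_j^2-\delta_{0j}^2)\,1\{j\notin J\}.$$

Row $j_*$ of $\Lambda_0$ is zero, and the entries of row $j_*$ of $\Lambda$ have modulus at most $\eta$. By Step 2, the $(j_*,j_*)$ entry of every $E_s$ is within $1/N$ of $\delta_{j_*}^2-\delta_{0j_*}^2$. This proves (i).

*Step 5: the left side.* Everywhere, $\ell\le nd\le N$ and $p_\Theta\le N^{nd/2}$. On $\mathcal E$,

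$$f\ge(2\pi N)^{-nd/2}e^{-N^4/2}\ge e^{-N^4}.$$

By the tail bound in (11), the complement of the box therefore contributes at most $f$ to the left side of (iii) for large $n$.

Within the box, round $\theta_i$ for $i\in I$ toward zero on the grid $\eta\mathbb Z$. Round $\delta_j^2$ for $j\in J$ down on the grid $N^{-1}+\eta\mathbb Z$. Set all other $\theta_i$ to zero, and leave the other variances unchanged. Each grid has at most $N^{50}$ points in the box.

Partition the box into cells $z$ according to $I$, $j_*$ and the rounded values. Put $h=h(z)=|I\setminus I_0|$. Then $|I|+|J|\le2(D+h)+1$ and $|J\setminus J_0|\le h+1$. The number of cells with a given $h$ is at most

$$(2N^2)^h\cdot N\cdot N^{50(2D+2h+1)}=(2N^{102})^hN^{100D+51}. \tag{15}$$

Under the rounded parameter, the variables outside $J$ are independent of each other and of those in $J$. The covariance $\Sigma_{z,s}$ of the variables in $J$ depends only on the cell, as does the density $p_z(\mathbf Y_J)$. Put

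$$\ell_z=c^{-2}\sum_sn_s\big[\Sigma_{z,s}-(\Sigma_{0s})_{JJ}\big]_c^2 .$$

By the definition of $\Omega$ and Step 2, $E_s$ is within $N^{-8}$ in Frobenius norm of $\Sigma_{z,s}-(\Sigma_{0s})_{JJ}$ padded with zeros. So on the cell, and on $\mathcal E$,

$$\ell\le\ell_z+1,\qquad p_\Theta\le e\,p_z(\mathbf Y_J)\prod_{j\notin J}\phi_{\delta_j}(\mathbf Y_j).$$

Integrate the resulting bound on $e^{\ell/18}p_\Theta$ over the cell, dropping every constraint except $|\theta_i|>\eta$ for $i\in I\setminus I_0$. Whatever the ranks, this constraint has probability at most $\pi_0^h$, and it is independent of the variances. The cell thus contributes at most

$$e^2\pi_0^h\,e^{\ell_z/18}\,p_z(\mathbf Y_J)\prod_{j\notin J}m(\mathbf Y_j).$$

By (13), $f\ge N^{-K_1(h+1)}p_0(\mathbf Y_J)\prod_{j\notin J}m(\mathbf Y_j)$. Hence, on $\mathcal E$,

$$\frac1f\int e^{\ell/18}p_\Theta\,d\Pi_{\rm b}\le1+e^2W,\qquad W=\sum_z\pi_0^{h}N^{K_1(h+1)}e^{\ell_z/18}\frac{p_z(\mathbf Y_J)}{p_0(\mathbf Y_J)}. \tag{16}$$

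*Step 6: bounding $W$.* Let $G$ and $G_0$ be positive definite with $\|G_0\|_2\le c$. Let $\lambda_i$ be the eigenvalues of $G_0^{-1/2}GG_0^{-1/2}$. The Hellinger affinity of $\mathrm N(0,G)$ and $\mathrm N(0,G_0)$ is

$$\prod_i\Big\{1-\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2\Big\}^{1/4}\le\exp\Big[-\frac1{36}\sum_i\min\{(\lambda_i-1)^2,1\}\Big]\le\exp\Big(-\frac{[G-G_0]_c^2}{36c^2}\Big).$$

The first inequality uses $|\lambda-1|/(\lambda+1)\ge\min(|\lambda-1|,1)/3$. The second uses $\sigma_i(G-G_0)\le c\,\sigma_i(G_0^{-1/2}GG_0^{-1/2}-I)$. Multiplying over all observations gives

$$\mathbb E_0\{p_z(\mathbf Y_J)/p_0(\mathbf Y_J)\}^{1/2}\le e^{-\ell_z/36}.$$

The square root of a sum is at most the sum of the square roots. By (15),

$$\mathbb E_0\sqrt W\le N^{100D+51+K_1/2}\sum_{h\ge0}\big\{2N^{102}(\pi_0N^{K_1})^{1/2}\big\}^h\le N^{KD},$$

since $K_0\ge K_1+246$ makes the ratio of this series at most $2\sqrt2/N$. By Markov's inequality, $W\le N^{2KD+2}$ with probability at least $1-1/N$. Intersecting this event with $\mathcal E$, and combining (14) with (16), proves (iii). ∎
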